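# MINIMAX ESTIMATION OF PROPORTIONS IN ELLIPTICAL MIXTURES WITH UNKNOWN HEAVY-TAILED GENERATORS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We determine the tail conditions needed to estimate the sizes of elliptical clusters when each cluster has its own unknown density generator. The dimension $p\ge2$ and the number of clusters are fixed and known, the centres are distinct, and every cluster keeps a fixed amount of mass in a fixed shell around its centre. To each cluster we attach an integer $r$, the least degree of a polynomial solving a mean value interpolation problem at the centres of the clusters of the same shape. For radial tails of order $t^{-\alpha}$, the minimax rate for its proportion is $n^{-1/2}$ if $\alpha>2r$, $(\log n/n)^{1/2}$ if $\alpha=2r>0$, and $n^{-\alpha/(\alpha+2r)}$ if $\alpha<2r$. A cluster whose shape is not shared has $r=0$ and rate $n^{-1/2}$ under no tail condition. If the shape is shared and the tails are unrestricted, no estimator is uniformly consistent. For $\alpha>0$ the lower bounds hold locally at Student mixtures, even when the centres and shapes are known. The upper bounds, whose constants depend on the configuration, are attained by an estimator that knows $\alpha$ and a compact set containing the centres and shapes, but does not know $r$.

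*AMS 2000 subject classifications:* Primary 62G05, 62G20; secondary 62H30, 62C20.

*Keywords and phrases:* Elliptical density, semiparametric mixture, mixing proportion, heavy tails, minimax rate, mean value property.

## 1. Introduction.

An elliptical distribution describes a cluster by a centre, a shape and a univariate density generator. Leaving the generator unspecified is meant to free the analysis from assumptions on the tails. Bhattacharyya and Bickel [2] pursue this aim and, in their Section 6.3, propose clustering by a mixture in which *every component has its own unknown generator*. They give an EM algorithm but no statistical rate for the mixture. We ask how heavy the tails can be in this model before the proportions of the clusters become hard to estimate.

Two clusters of the same shape show that there is something to ask. If the mean exists, then $EX=\pi_1\mu_1+\pi_2\mu_2$. With the centres known, a finite variance therefore gives a root-$n$ estimate of $\pi_1$. One expects a robust method to dispense with the variance, as it does for the centre of a single cluster. We show that none can. Far from the centres, the contours of the two clusters nearly coincide, and mass can be passed between them almost unnoticed. With more clusters, several such transfers can cancel to high order, so the number of moments needed depends on the arrangement of the centres. If the shapes differ, no moment is needed.

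Earlier work that we know of either specifies the generator or makes it common to all components. Holzmann, Munk and Gneiting (2006) [12] prove identifiability for parametric families of generators, and Coretto and Hennig [5] study likelihood estimation with a given generator. Kalavasis et al. (2026) [15] learn the proportions of heavy-tailed mixtures of translates of a known law. Univariate mixtures of translates of one unknown symmetric law were treated by Bordes et al. (2006) [3], Hunter et al. (2007) [13] and Butucea and Vandekerkhove (2014) [4]. Feng and Zhuang (2026) [8] consider high-dimensional elliptical mixtures with one unknown generator and one shape. When the generator is common, the tail of a cluster is tied to its bulk, and the transfers just described are not available.

Slow rates governed by algebraic conditions are familiar in parametric mixtures; see Ho and Nguyen (2016) [11], Heinrich and Kahn (2018) [10] and the recent preprint [19]. There they arise from components that coalesce. Here the components stay fixed and may be far apart. The mechanism is closer to the impossibility theorem of Bahadur and Savage (1956) [1] and to irregular identification in the sense of Khan and Tamer (2010) [17].

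### 1.1. *Contributions and Outline of the Paper.*

1. In Section 3 we show that the high derivatives of one component are obtained from the mixture by differential operators with polynomial coefficients. From this formula we build, for known centres and shapes, an unbiased estimator of each proportion with controlled growth at infinity.
2. In Section 5 we find the minimax rate for each proportion, for every tail index and every fixed configuration with distinct centres. The upper bound uses a preliminary estimate of the centres and shapes, given in Section 4.
3. In Section 6 we compute the integer that governs the rate for several configurations, including generic ones.

Section 2 contains the definitions and the main theorems.

## 2. Elliptical Mixtures and Main Results.

**Definition 1.** A *pair* $\theta_j=(\mu_j,\Sigma_j)$ consists of a centre $\mu_j\in\mathbb R^p$ and a *shape* $\Sigma_j$, which is a positive definite matrix of determinant one. Put $q_j(x)=(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j)$. Let $\sigma_{j,R}$ be the law of $\mu_j+R\Sigma_j^{1/2}U$, with $U$ uniform on the unit sphere. For $\theta=(\theta_1,\dots,\theta_K)$ and measures $\nu=(\nu_1,\dots,\nu_K)$ on $[0,\infty)$ of total mass one, the mixture and its proportions are

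$$P_{\theta,\nu}=\sum_{j=1}^K\int\sigma_{j,R}\,\nu_j(dR),\qquad \pi_j=\nu_j([0,\infty)).\tag{2.1}$$

A component with density $g_j(q_j(x))$ has $\nu_j(dR)\propto R^{p-1}g_j(R^2)\,dR$. Scale is absorbed in $\nu_j$, so two components have the same shape exactly when their scatter matrices are proportional. We write $\mathsf M_jw(R)=\int w\,d\sigma_{j,R}$ for the mean of a function $w$ over a contour of component $j$.

**Definition 2.** Let $I_k=\{j:\Sigma_j=\Sigma_k\}$. The *mean value degree* $r_k$ is the least degree of a real polynomial $h$ such that

$$\mathsf M_jh(R)=\mathbf 1\{j=k\}\qquad\text{for all }R\ge0\text{ and }j\in I_k .$$

In coordinates where $\Sigma_k$ is the identity, Pizzetti's formula reads $\mathsf M_jh(R)=\sum_i a_iR^{2i}\Delta^ih(\mu_j)$, with $a_0=1$ and $a_i>0$. The condition is therefore the linear system

$$h(\mu_j)=\mathbf 1\{j=k\},\qquad \Delta^ih(\mu_j)=0\quad(i\ge1),\qquad j\in I_k.\tag{2.2}$$

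For distinct centres, Proposition 10 shows that $r_k\le|I_k|-1$, and that $r_k=0$ if and only if $I_k=\{k\}$.

### 2.1. *Some Notations.*

We use multi-indices $\beta,\gamma$. The pairing of a distribution with a test function is $\langle F,w\rangle$, and $D^*$ is the formal transpose of a differential operator $D$. The $N(0,\Sigma)$ density is $\varphi_\Sigma$. Constants $c,C$ may depend on $\theta$ and on the fixed quantities in a statement, but never on $n$, $\nu$ or the scales $T$ and $\rho$. A linear map of determinant one does not change $\nu$, so in arguments about a fixed $\theta$ we may take $\Sigma_k=\mathbf I$.

### 2.2. *Main Results.*

We observe $X_1,\dots,X_n$, independent with law $P_{\theta,\nu}$, and use the following assumptions.

**(A1)** The integers $p\ge2$ and $K\ge2$ are fixed and known. The pairs $\theta_j$ lie in a known compact set $\Theta$, and the centres are distinct.

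**(A2)** $\nu_j([1/\Lambda,\Lambda])\ge1/\Lambda$ for every $j$.

**(A3)** $\sum_j\nu_j((t,\infty))\le\Lambda t^{-\alpha}$ for $t\ge1$.

Here $\Lambda\ge1$ and $\alpha\ge0$, and (A3) is void when $\alpha=0$. Let $\mathcal G(\alpha,\Lambda)$ be the set of $\nu$ satisfying (A2) and (A3). No smoothness or monotonicity is imposed. Define

$$\varepsilon_n(\alpha,r)=\begin{cases}n^{-1/2},& r=0\text{ or }\alpha>2r,\\ (\log n/n)^{1/2},&\alpha=2r>0,\\ n^{-\alpha/(\alpha+2r)},&0\le\alpha<2r.\end{cases}$$

**Theorem 3.** *For each $\alpha\ge0$ there is an estimator $(\hat\theta_j,\hat\pi_j)_{j\le K}$, depending only on the data, $K$, $\Theta$ and $\alpha$, with the following property. For every $\theta$ satisfying (A1), every $\Lambda$ and $k$, and all $n\ge2$,*

$$\sup_{\nu\in\mathcal G(\alpha,\Lambda)}E|\hat\pi_k-\pi_k|\le C\,\varepsilon_n(\alpha,r_k).$$

*The estimated components are labelled so as to minimize $\max_j|\hat\theta_j-\theta_j|$.*

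The matching lower bound uses only Gaussian scale mixtures,

$$f(x)=\sum_j\int_0^\infty\varphi_{\tau\Sigma_j}(x-\mu_j)\,\lambda_j(\tau)\,d\tau .\tag{2.3}$$

Their generators are smooth and monotone, and have the consistency property of Kano [16] that is assumed in [2]. For $\alpha>0$, let $\lambda(\tau)\propto\tau^{-1-\alpha/2}e^{-\alpha/(2\tau)}$ be the mixing density of the Student law with $\alpha$ degrees of freedom.

**Theorem 4.** *Let $\theta$ satisfy (A1) and be known. Infima below are over all estimators.*

*(a) Fix $\alpha>0$, positive proportions $\pi_j^0$ and $\epsilon\in(0,1/2]$. Let $\mathcal S$ be the set of probability densities (2.3) with $|\lambda_j-\pi_j^0\lambda|\le\epsilon\,\pi_j^0\lambda$ for all $j$. For all large $n$,*

$$\inf_{\tilde\pi}\sup_{\mathcal S}E|\tilde\pi-\pi_k|\ge c\,\varepsilon_n(\alpha,r_k).$$

*The radial measures of the members of $\mathcal S$ belong to $\mathcal G(\alpha,\Lambda)$ when $\Lambda$ is large.*

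*(b) For large $\Lambda$, the same bound holds with $\alpha=0$ over the mixtures (2.3) in $\mathcal G(0,\Lambda)$. In particular, if $r_k\ge1$, no estimator of $\pi_k$ is uniformly consistent over this class.*

The main step towards Theorem 3 is the following construction. Definition 2 ignores the components of other shapes. The theorem says that they can all be removed without increasing the order of growth.

**Theorem 5.** *Let $p\ge2$ and let the centres be distinct. Fix $k$. For every $T\in[1,\infty]$ there is a smooth function $w_T$ such that, for all $x$, all $R\ge0$ and all $j\le K$,*

$$|w_T(x)|+(1+|x|)|\nabla w_T(x)|\le C\,(1+|x|\wedge T)^{r_k},\tag{2.4}$$

$$|\mathsf M_jw_T(R)-\mathbf 1\{j=k\}|\le C\,\mathbf 1\{R>T\}.\tag{2.5}$$

For known $\theta$, the sample mean of $w_\infty$ is thus unbiased for $\pi_k$ whenever $E|X|^{r_k}<\infty$. Its variance is at most $CE(1+|X|)^{2r_k}/n$. If no other cluster has shape $\Sigma_k$, then $w_\infty$ is bounded.

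## 3. Inference I: Estimation of Proportions for Known Euclidean Parameters.

### 3.1. *Recovering One Component by Differentiation.*

Terms in a sum of ridge functions can be removed by differentiating along their level sets [6]. We use the same idea. The new difficulty is that the vector fields involved do not commute.

Let $\mathcal A$ be the algebra of differential operators with complex polynomial coefficients. Let $\mathcal A_L$ be the span of the $x^\gamma\partial^\beta$ with $|\gamma|+|\beta|\le L$; this space does not depend on the choice of affine coordinates. Let $\mathfrak a$ be the Lie algebra of real vector fields $Y=(Bx+b)\cdot\nabla$ with $\operatorname{tr}B=0$. For these fields $Y^*=-Y$ and $[Y,\mathcal A_L]\subset\mathcal A_L$.

Let $\mathfrak g_j\subset\mathfrak a$ consist of the fields that annihilate $q_j$. In coordinates where $q_j=|x|^2$, it has the basis $\mathcal B_j=\{x_s\partial_t-x_t\partial_s:s<t\}$. A distribution is *$j$-radial* if $\mathfrak g_j$ annihilates it; each $\sigma_{j,R}$ is an example. Let $\mathcal F_j^L$ be the span of all $AF$ with $A\in\mathcal A_L$ and $F$ $j$-radial.

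**Proposition 6.** *Let $p\ge2$, let $\theta_1,\dots,\theta_K$ be distinct pairs, and fix $k$ and $L$. For every large $m$ there are an integer $e\ge0$ and real operators $D_\beta\in\mathcal A$, $|\beta|=m$, such that*

$$D_\beta F=\mathbf 1\{j=k\}\,q_k^e\,\partial^\beta F\qquad\text{for all }j\text{ and all }F\in\mathcal F_j^L.\tag{3.1}$$

*If $\mu_j\ne\mu_k$ for all $j\ne k$, one can take $e=0$.*

Let $\mathcal M$ be a left $\mathcal A$-module. A vector $u\in\mathcal M$ is *$Y$-finite* if $u,Yu,Y^2u,\dots$ span a finite-dimensional space. It is *flat* if $\partial^\beta u=0$ for all large $|\beta|$. Let $\mathcal M_j$ be the set of vectors that are $V$-finite for every $V\in\mathcal B_j$.

**Lemma 7.** *The set $\mathcal M_j$ is a submodule and contains all flat vectors. Suppose that $\theta_j\ne\theta_k$, and that either $\mu_j\ne\mu_k$ or $q_k$ acts injectively on $\mathcal M$. Then every vector in $\mathcal M_j\cap\mathcal M_k$ is flat.*

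*Proof.* If $W$ is a finite-dimensional $Y$-stable space, so is $\mathcal A_LW$. Hence $\mathcal M_j$ is a submodule. Every power of $Y\in\mathfrak a$ is a combination of operators $x^\gamma\partial^\beta$ with $|\gamma|\le|\beta|$. Only finitely many of these fail to kill a given flat vector, so flat vectors are $Y$-finite.

Put $\mathcal N=\mathcal M_j\cap\mathcal M_k$. We first use an argument of Kac [14]; see also Fernando [9]. Let $S$ be the set of $Y\in\mathfrak a$ for which every vector of $\mathcal N$ is $Y$-finite. For $Y\in S$, the map $e^{tY}$ is defined on $\mathcal N$. The action $\mathcal A_L\otimes W\to\mathcal N$ intertwines $\operatorname{ad}Y\otimes1+1\otimes Y$ with $Y$, so

$$e^{tY}Ae^{-tY}=e^{t\operatorname{ad}Y}A\quad\text{on }\mathcal N,\qquad A\in\mathcal A .\tag{3.2}$$

Thus $e^{t\operatorname{ad}Y}$ preserves $S$. Differentiating at $t=0$ shows that $\mathfrak h=\operatorname{span}S$ is a Lie algebra. It has a basis $Y_1,\dots,Y_d$ contained in $S$. By the Poincaré–Birkhoff–Witt theorem, the $\mathfrak h$-module $W$ generated by $u\in\mathcal N$ is spanned by the vectors $Y_1^{n_1}\cdots Y_d^{n_d}u$. It is therefore finite-dimensional.

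Take coordinates with $q_k=|x|^2$. Under $\mathfrak g_k=\mathfrak{so}_p$ we have $\mathfrak a=\mathfrak{so}_p\oplus\mathrm{Sym}_0\oplus\mathbb R^p$, where $\mathrm{Sym}_0$ denotes the traceless symmetric matrices. The last two summands are irreducible and inequivalent real representations, namely the spherical harmonics of degrees two and one. Since $\theta_j\neq\theta_k$, the algebra $\mathfrak g_j$ is not contained in $\mathfrak g_k$, while $\mathfrak h$ contains both. So either $\mathfrak h$ contains all translations, or $\mathfrak h=\mathfrak{sl}_p$.

In the first case, $\partial_1,\dots,\partial_p$ are commuting operators on $W$. Their joint spectrum is a finite subset of $\mathbb C^p$. By (3.2) it is invariant under each one-parameter group of coordinate rotations. By continuity each of its points is fixed by these rotations, and so equals zero. Each $\partial_t$ is then nilpotent on $W$, and $u$ is flat.

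In the second case, all fields of $\mathfrak g_j$ vanish at the origin. Hence $\mu_j=\mu_k$, and $q_k$ acts injectively. For $s\ne t$, the element $x_s\partial_t$ acts nilpotently on the finite-dimensional $\mathfrak{sl}_p$-module $W$. Thus $x_s^l\partial_t^lu=0$ for some $l$.

The vectors of $\mathcal N$ killed by a power of $x_s$ form a submodule, because $\operatorname{ad}x_s$ is locally nilpotent on $\mathcal A$. This submodule is stable under $e^{tV}$ for $V\in\mathcal B_k$. Applying (3.2) to quarter turns, we see that each of its vectors is killed by a power of every coordinate. Such a vector is killed by a power of $q_k$, and so is zero. Therefore $\partial_t^lu=0$ for every $t$, and $u$ is flat. ∎

*Proof of Proposition 6.* The case $K=1$ is trivial. Let $K\ge2$ and $k=1$. For $V\in\mathcal B_j$, the operator $\operatorname{ad}V$ is diagonalizable on $\mathcal A_L$, with eigenvalues $il$ for integers $|l|\le L$. Also $VAF=[V,A]F$ when $F$ is $j$-radial. Hence

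$$\Pi_L(V)=V\prod_{l=1}^L(V^2+l^2)\in\mathcal A_{4L+2}$$

annihilates $\mathcal F_j^L$. Put $L_2=L$ and $L_{j+1}=5L_j+2$, and consider the finitely many operators

$$E=\Pi_{L_K}(V_K)\cdots\Pi_{L_2}(V_2),\qquad V_j\in\mathcal B_j .$$

The factors to the right of $\Pi_{L_j}(V_j)$ map $\mathcal F_j^L$ into $\mathcal F_j^{L_j}$. So every $E$ annihilates $\mathcal F_j^L$ for all $j\ge2$.

Let $\mathcal I$ be the left ideal generated by the operators $E$ and by $\Pi_L(V)$, $V\in\mathcal B_1$. Put $\mathcal M=\mathcal A/\mathcal I$. If another centre equals $\mu_1$, divide $\mathcal M$ further by the submodule of vectors killed by a power of $q_1$, so that $q_1$ acts injectively. The class $u_1$ of the identity belongs to $\mathcal M_1$, and hence $\mathcal M=\mathcal M_1$.

We show by downward induction on $j$ that $u_j=\Pi_{L_j}(V_j)\cdots\Pi_{L_2}(V_2)u_1$ is flat for every choice of the fields. For $j=K$ it is zero. Suppose the claim holds for $j\ge2$. For each $V\in\mathcal B_j$, the vector $\Pi_{L_j}(V)u_{j-1}$ is flat, hence $V$-finite, and so $u_{j-1}$ is $V$-finite. Thus $u_{j-1}\in\mathcal M_j\cap\mathcal M_1$, and Lemma 7 shows that it is flat.

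It follows that $u_1$ is flat. That is, for every large $m$ there is an $e$ such that $q_1^e\partial^\beta\in\mathcal I$ for all $|\beta|=m$, with $e=0$ if no further quotient was taken. Write

$$q_1^e\partial^\beta=\sum_EA_EE+\sum_{V\in\mathcal B_1}A_V\Pi_L(V).$$

The first sum vanishes on $\mathcal F_j^L$ for $j\ge2$, and the second vanishes on $\mathcal F_1^L$. The real part of the first sum is the required $D_\beta$. ∎

### 3.2. *Separating the Shapes Far from the Centres.*

From now on in this section the centres are distinct and $\Sigma_k=\mathbf I$. The coefficients of $D_\beta$ may grow like a large power of $|x|$, which is too crude for (2.4). We therefore first solve the problem with all centres moved to the origin, where dilation invariance gives the correct order. The operators of the true configuration are used only to remove a high-order Taylor remainder.

**Lemma 8.** *There are $m_1$ and $\rho_0\ge1$ such that, for each $\beta$ with $|\beta|\ge m_1$, the following holds for some $C$ and $N_1$. Let $\rho\ge\rho_0$. Let $\Psi$ be smooth and supported in $\{\rho/2\le|x|\le2\rho\}$, with $|\partial^\gamma\Psi|\le\rho^{-|\gamma|}$ for $|\gamma|\le N_1$. Then there is a smooth $w$ supported in $\{\rho/4\le|x|\le4\rho\}$ such that*

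$$|w|+\rho|\nabla w|\le C\rho^{-|\beta|},\qquad \mathsf M_jw=\mathbf 1\{j\in I_k\}\,\mathsf M_j(\partial^\beta\Psi)\quad\text{for all }j .$$

*Proof.* Apply Proposition 6 to $\theta$ with $L=0$, once for each component. This gives $m\ge1$ and operators $D_j$ with

$$D_jF=\mathbf 1\{i=j\}\,(\mu_j\cdot\nabla)^mF\qquad\text{for $i$-radial }F.$$

Let $d$ bound the degrees of the coefficients of all the $D_j^*$. Put $N=m+d$ and $\rho_0=1+4\max_j|\mu_j|$.

Next apply Proposition 6 to the distinct pairs among the $(0,\Sigma_j)$, with $L=N$ and distinguished pair $(0,\mathbf I)$. This gives $m_1\ge m$ and, for $|\beta|\ge m_1$, an operator $D_\beta^0$ and an exponent $e$. Define $w^0$ by

$$w^0(\rho x)=(-\rho)^{-|\beta|}\,(D_\beta^{0})^*\big[\,|x|^{-2e}\Psi(\rho x)\big],$$

and put $u_j=w^0-\mathbf 1\{j\in I_k\}\partial^\beta\Psi$. These functions are supported in $\{\rho/2\le|x|\le2\rho\}$. Their derivatives of order $l$ are $O(\rho^{-|\beta|-l})$, up to any prescribed order, provided $N_1$ is large.

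The space $\mathcal F^N$ of a pair centred at the origin is invariant under dilations. By (3.1), $u_j$ therefore pairs to zero with every element of the space $\mathcal F^N$ of $(0,\Sigma_j)$. In particular, it pairs to zero with all derivatives of order less than $N$ of $\sigma^0_{j,R}$, the translate of $\sigma_{j,R}$ centred at the origin.

In $\mathsf M_ju_j(R)=\langle\sigma^0_{j,R},u_j(\cdot+\mu_j)\rangle$, expand in $\mu_j$ by Taylor's formula. Only the remainder survives, and we get

$$\mathsf M_ju_j=\mathsf M_j\big[(\mu_j\cdot\nabla)^mv_j\big],$$

where

$$v_j(y)=\int_0^1\frac{(1-t)^{N-1}}{(N-1)!}\,\big[(\mu_j\cdot\nabla)^du_j\big]\big(y-(1-t)\mu_j\big)\,dt .$$

Set $w=w^0-(-1)^m\sum_jD_j^*v_j$. The defining property of $D_j$ gives

$$\mathsf M_iw=\mathsf M_iw^0-\mathsf M_iu_i=\mathbf 1\{i\in I_k\}\,\mathsf M_i(\partial^\beta\Psi).$$

Each $v_j$ is supported in $\{\rho/4\le|x|\le4\rho\}$, and its derivatives of order $l$ are $O(\rho^{-|\beta|-d-l})$. On this shell the coefficients of $D_j^*$ are $O(\rho^d)$ and their gradients are $O(\rho^{d-1})$. The bound on $w$ follows. ∎

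### 3.3. *Proof of Theorem 5.*

Write $r=r_k$, and let $h$ be a polynomial of degree $r$ as in Definition 2. Multiplying $h$ by a cutoff at radius $T$ could produce contour means as large as $T^r$. We use a different truncation, which keeps them bounded.

*Step 1: a representation of $h$.* Choose an integer $s\ge r$ with $2s-r\ge m_1$. For a homogeneous harmonic polynomial $H$ of degree $l$, Hobson's identity states that

$$H(\nabla)\,\phi(|x|^2)=2^lH(x)\,\phi^{(l)}(|x|^2).$$

Hence, for $l+2a\le r$, the function $H(\nabla)\Delta^{s-l-a}|x|^{2s}$ is a nonzero multiple of $|x|^{2a}H(x)$. The operator here has order $2s-(l+2a)$. Such products span the polynomials of degree at most $r$. So $h=\tilde h(\nabla)|x|^{2s}$ for a polynomial $\tilde h$ whose monomials have degrees in $[2s-r,2s]$.

*Step 2: truncation.* Let $\eta$ be smooth and radial, equal to one on $|x|\le1$ and zero on $|x|\ge2$. Put

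$$\Psi_T=|x|^{2s}\eta(x/T),\qquad h_T=\tilde h(\nabla)\Psi_T,\qquad 1\le T\le\infty .$$

Then $h_T=h$ on $|x|\le T$. We claim that

$$|\mathsf M_jh_T(R)|\le C\qquad\text{for all }R,\ T\text{ and }j\in I_k .\tag{3.3}$$

The derivatives of $\Psi_T$ of order $2s$ are bounded uniformly in $x$ and $T$. Taylor's formula therefore gives

$$h_T(x+\mu_j)=B_j(\nabla)\Psi_T(x)+O(1),$$

where $B_j$ is a polynomial of degree less than $2s$ that does not depend on $T$. Average over $|x|=R$. Since $\Psi_T$ is radial, we may replace $B_j$ by its average over the orthogonal group. This yields

$$\mathsf M_jh_T(R)=\sum_{i<s}b_{ji}\,\Delta^i\Psi_T\big|_{|x|=R}+O(1),$$

with $b_{ji}$ independent of $T$. For $T=\infty$ the left side is constant in $R$, while the functions $\Delta^i|x|^{2s}$, $i<s$, are nonzero multiples of distinct positive powers of $R$. So every $b_{ji}$ is zero, which proves (3.3).

*Step 3: removing the other shapes.* Fix $J_0$ with $2^{J_0}\ge\rho_0$, and let $T=2^J$ with $J_0\le J\le\infty$. Write

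$$\Psi_T=\Psi_{2^{J_0}}+\sum_{J_0<l\le J}\big(\Psi_{2^l}-\Psi_{2^{l-1}}\big).$$

The $l$th difference is supported in the shell of Lemma 8 with $\rho=2^l$, and its derivatives of order $|\gamma|$ are $O(\rho^{2s-|\gamma|})$. Apply the lemma to each monomial of $\tilde h$. We obtain $w^{(l)}$, supported in $\{\rho/4\le|x|\le4\rho\}$, with $|w^{(l)}|+\rho|\nabla w^{(l)}|\le C\rho^r$ and

$$\mathsf M_jw^{(l)}=\mathbf 1\{j\in I_k\}\,\mathsf M_j\big[\tilde h(\nabla)(\Psi_{2^l}-\Psi_{2^{l-1}})\big].$$

For the first term we use Proposition 6 directly, with $L=0$ and $e=0$. Summing the operators for the components in $I_k$ and transposing gives one fixed function $w^{(J_0)}\in C_c^\infty$ with $\mathsf M_jw^{(J_0)}=\mathbf 1\{j\in I_k\}\mathsf M_jh_{2^{J_0}}$.

The sum $w=\sum_{l=J_0}^Jw^{(l)}$ has bounded overlap and vanishes for $|x|>4T$, so it satisfies (2.4). Its means are $\mathsf M_jw=\mathbf 1\{j\in I_k\}\mathsf M_jh_T$. They are bounded by (3.3), and they equal $\mathbf 1\{j=k\}$ for $R\le T/2$. For a general finite $T\ge1$, take the function built at the least power of two that is at least $\max(2T,2^{J_0})$. ∎

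## 4. Inference II: Estimation of Euclidean Parameters.

We need a preliminary estimate of $\theta$ whose error is $O(n^{-1/2})$ whatever the tails. For a finite signed measure $F$ with Fourier transform $\hat F$, put

$$\|F\|^2=\int|\hat F(t)|^2(1+|t|^2)^{-p}\,dt .$$

By Parseval's formula, $|\langle F,w\rangle|\le C_w\|F\|$ for $w\in C_c^\infty$. The empirical measure $\mathbb P_n$ of a sample from any law $P$ satisfies $E\|\mathbb P_n-P\|^2\le C/n$. Let $d(\theta',\theta)$ be the minimum of $\max_j|\theta_j'-\theta_j|$ over relabellings of $\theta'$.

**Lemma 9.** *Let $\theta$ satisfy (A1). For all $\theta'\in\Theta^K$, all $\nu'$, and all $\nu$ satisfying (A2),*

$$d(\theta',\theta)\le C\,\|P_{\theta',\nu'}-P_{\theta,\nu}\| .$$

*Proof.* We use the following observation twice.

$(*)$ *Let $F$ be a finite signed measure and $A$ a product of at most two fields from $\mathfrak a$. If $q_k^e\partial^\beta AF=0$ for all $|\beta|=m$, then $AF=0$ away from $\mu_k$.*

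Indeed, $AF$ is a polynomial on the connected set $\mathbb R^p\setminus\{\mu_k\}$. For $\psi$ supported in an annulus about the origin, $\langle AF,\psi(\cdot/t)\rangle$ stays bounded as $t\to\infty$. This is possible for all such $\psi$ only if the polynomial is zero.

Suppose the lemma fails. Then there are sequences with $\delta_n=d(\theta'^{(n)},\theta)>0$ and

$$\|P_{\theta'^{(n)},\nu'^{(n)}}-P_{\theta,\nu^{(n)}}\|=o(\delta_n).$$

Pass to a subsequence along which $\theta'^{(n)}\to\theta'$, and $\nu'^{(n)}\to\nu'$ and $\nu^{(n)}\to\nu$ vaguely on $[0,\infty)$. The limits may have mass less than one, but $\nu$ satisfies (A2). Testing against $C_c^\infty$ gives $P_{\theta',\nu'}=P_{\theta,\nu}$.

Collect the terms of this identity that belong to equal pairs. Proposition 6 with $L=0$, followed by $(*)$, shows that

$$\nu_k=\sum_{j:\ \theta_j'=\theta_k}\nu_j'\quad\text{on }(0,\infty),\qquad k\le K .$$

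By (A2), each $\theta_k$ occurs among the $\theta_j'$, and hence occurs exactly once. After relabelling, $\theta'=\theta$ and $\nu_k'((0,\infty))>0$ for all $k$.

Let $\phi_{j,n}$ be the affine map $x\mapsto\mu_j'^{(n)}+(\Sigma_j'^{(n)})^{1/2}\Sigma_j^{-1/2}(x-\mu_j)$. It has determinant one. Along a further subsequence, $(\phi_{j,n}-\mathrm{id})/\delta_n$ converges to a field $Y_j\in\mathfrak a$. Since $q_j'^{(n)}\circ\phi_{j,n}=q_j$, we have $(q_j'^{(n)}-q_j)/\delta_n\to-Y_jq_j$. The definition of $\delta_n$ then forces $Y_kq_k\neq0$ for some $k$.

Put $F_j=\int\sigma_{j,R}\,\nu_j'(dR)$. Let $w\in C_c^\infty$ satisfy $\mathsf M_jw=0$ for every $j$. Then $w$ integrates to zero under $P_{\theta,\nu^{(n)}}$. Also $(w\circ\phi_{j,n}-w)/\delta_n\to Y_jw$ uniformly, with supports in a fixed compact set. Dividing its integral under $P_{\theta'^{(n)},\nu'^{(n)}}$ by $\delta_n$, we obtain

$$\Big\langle\sum_jY_jF_j,\,w\Big\rangle=0 .$$

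Take $w=(D_\beta V)^*\psi$, where $\psi\in C_c^\infty$, $V\in\mathcal B_k$, and $D_\beta$ is given by Proposition 6 with $L=4$. This choice is allowed, because $D_\beta V$ annihilates $j$-radial distributions for every $j$, including $j=k$. It gives $q_k^e\partial^\beta VY_kF_k=0$. By $(*)$, $VY_kF_k=0$ away from $\mu_k$.

Take coordinates with $q_k=|x|^2$. Away from the origin, $F_k=g(q_k)$ for a distribution $g$ on $(0,\infty)$, and

$$VY_kF_k=(VY_kq_k)\,g'(q_k).$$

The polynomial $Y_kq_k$ is harmonic, nonzero and has no constant term. It is therefore not constant on any sphere about the origin. So on each such sphere, $VY_kq_k$ is nonzero at some point for some $V\in\mathcal B_k$. It follows that $g'=0$. Since $F_k$ is finite, $g=0$, which contradicts $\nu_k'((0,\infty))>0$. ∎

## 5. Inference III: Combined Approach and Theory.

### 5.1. *The Estimator.*

Given a candidate $\vartheta\in\Theta^K$, we choose a test function by balancing worst-case bias against standard deviation, in the manner of Donoho and Liu [7]. Let $Z$ have the Pareto law $P(Z>t)=t^{-\alpha}$, $t\ge1$, with $Z=\infty$ if $\alpha=0$. For $w\in C^1(\mathbb R^p)$ define

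$$\bar w(t)=\sup_{|x|\le t}\big\{|w(x)|+(1+|x|)|\nabla w(x)|\big\},\qquad S(w)=\{E\,\bar w(Z)^2\}^{1/2},$$

$$Q_k(w,\vartheta)=E\sup_{j,\ R\le Z}\big|\mathsf M_j^\vartheta w(R)-\mathbf 1\{j=k\}\big|+n^{-1/2}S(w),$$

where $\mathsf M_j^\vartheta$ is the contour mean under $\vartheta$. Split the sample into two halves, with empirical measures $\mathbb P'$ and $\mathbb P''$.

(1) Choose $(\hat\theta,\hat\nu)$ to minimize $\|\mathbb P'-P_{\vartheta,\nu'}\|$ over $\vartheta\in\Theta^K$ and all $\nu'$, to within $n^{-1/2}$. The choice can be made from a fixed countable set whose image is dense in this norm.

(2) For each $k$, choose $\hat w_k$ to minimize the convex functional $Q_k(\cdot,\hat\theta)$, to within $n^{-1/2}$.

(3) Put $\hat\pi_k=\int\hat w_k\,d\mathbb P''$.

Since $\hat\theta$ takes countably many values, the estimator is measurable. It never has to decide which shapes are equal, or what $r_k$ is.

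### 5.2. *Proof of Theorem 3.*

Put $\delta=d(\hat\theta,\theta)$ and relabel accordingly. By Lemma 9,

$$\delta\le C\big(2\|\mathbb P'-P_{\theta,\nu}\|+n^{-1/2}\big),\qquad\text{so}\qquad E\delta^2\le C/n .\tag{5.1}$$

Let $\phi\ge0$ be nondecreasing, with $\phi(\infty)=\sup\phi$, and let $a\ge1$ be fixed. Comparing tail probabilities and using (A3),

$$\sum_j\int\phi\big(a(1+R)\big)\,\nu_j(dR)\le C\,E\phi(Z),\qquad E\phi(aZ)\le C\,E\phi(Z).\tag{5.2}$$

Condition on the first half of the sample. The bias of $\hat\pi_k$ is

$$\sum_j\int\big(\mathsf M_j\hat w_k(R)-\mathbf 1\{j=k\}\big)\,\nu_j(dR),$$

and its variance is at most $CE\hat w_k(X)^2/n$. On the contour of radius $R$ we have $|x|\le C(1+R)$. Thus (5.2) gives

$$E\big(|\hat\pi_k-\pi_k|\ \big|\ \mathbb P'\big)\le C\,Q_k(\hat w_k,\theta).\tag{5.3}$$

Next, interpolate linearly between $(\mu_j,\Sigma_j^{1/2})$ and $(\hat\mu_j,\hat\Sigma_j^{1/2})$. Along this path the point $x=\mu+R\Sigma^{1/2}U$ moves with speed at most $C\delta(1+R)$. By compactness of $\Theta$, $1+|x|$ and $1+R$ remain comparable. Hence, for every $w$,

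$$|\mathsf M_j^{\hat\theta}w(R)-\mathsf M_jw(R)|\le C\delta\,\bar w\big(C(1+R)\big).$$

By (5.2), the first terms of $Q_k(w,\hat\theta)$ and $Q_k(w,\theta)$ differ by at most $C\delta S(w)$. The two functionals are therefore within a factor $\Gamma=1+C\sqrt n\,\delta$ of each other. Comparing $\hat w_k$ with the function $w_T$ of Theorem 5,

$$Q_k(\hat w_k,\theta)\le\Gamma^2Q_k(w_T,\theta)+\Gamma n^{-1/2}.\tag{5.4}$$

With $r=r_k$, the bounds (2.4) and (2.5) give

$$Q_k(w_T,\theta)\le C\Big[P(Z>T)+n^{-1/2}\{E(Z\wedge T)^{2r}\}^{1/2}\Big].$$

If $r=0$ or $\alpha>2r$, take $T=\infty$. The first term then vanishes and the second is $O(n^{-1/2})$. Otherwise take $T=n^{1/(\alpha+2r)}$. Then $E(Z\wedge T)^{2r}$ is $O(\log n)$ if $\alpha=2r$, and $O(T^{2r-\alpha})$ if $\alpha<2r$. In every case $Q_k(w_T,\theta)\le C\varepsilon_n(\alpha,r)$. Finally, $E\Gamma^2\le C$ by (5.1), so (5.3) and (5.4) prove the theorem. ∎

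### 5.3. *Proof of Theorem 4.*

We use Le Cam's two-point method [18, Chapter 2]. If $\chi^2(f_1,f_0)\le1/(4n)$, the $n$-fold products are within total variation distance $1/2$. The maximal risk is then at least a quarter of the difference between the two values of $\pi_k$.

*(a)* Take $\Sigma_k=\mathbf I$ and write $r=r_k$. Let $f_0$ be the Student mixture, with $\lambda_j=\pi_j^0\lambda$. Then

$$f_0(x)\ge c(1+|x|)^{-p-\alpha}.\tag{5.5}$$

The radial measures of any member of $\mathcal S$ lie between $1/2$ and $3/2$ times those of $f_0$. This proves the assertion about $\mathcal G(\alpha,\Lambda)$. Moving mass $cn^{-1/2}$ between $\pi_k^0$ and another proportion gives the lower bound $cn^{-1/2}$. It remains to treat $r\ge1$ and $\alpha\le2r$.

*A nearly invisible transfer of mass.* The system (2.2) has no solution of degree less than $r$. On polynomials of degree less than $r$, the functional $h\mapsto h(\mu_k)$ is therefore a linear combination of the other functionals in (2.2). So there are real univariate polynomials $c_j$, $j\in I_k$, with $c_k(0)=1$ and

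$$\sum_{j\in I_k}\big(c_j(\Delta)h\big)(\mu_j)=0\qquad\text{whenever }\deg h<r .\tag{5.6}$$

Taking $h=1$ shows that $\sum_jc_j(0)=0$.

Let $\kappa$ be a smooth probability density supported in $[1,2]$. For $T\ge1$ put

$$\kappa_T(\tau)=T^{-2}\kappa(\tau/T^2),\qquad G_T=\int\varphi_{\tau\mathbf I}\,\kappa_T(\tau)\,d\tau,\qquad\kappa_{j,T}=c_j(-2\partial_\tau)\kappa_T .$$

The function $\kappa_{j,T}$ is supported in $[T^2,2T^2]$, has integral $c_j(0)$, and satisfies

$$|\kappa_{j,T}|\le CT^{-2}\le C'T^\alpha\lambda\qquad\text{on its support}.\tag{5.7}$$

Add $\kappa_{j,T}$ to $\lambda_j$ for each $j\in I_k$. This preserves the total mass and raises $\pi_k$ by one. By the heat equation $\Delta\varphi_{\tau\mathbf I}=2\partial_\tau\varphi_{\tau\mathbf I}$ and integration by parts, it changes the density by

$$\zeta_T(x)=\sum_{j\in I_k}\big(c_j(\Delta)G_T\big)(x-\mu_j).$$

This is the functional in (5.6) applied to $y\mapsto G_T(x-y)$. We may subtract from that function its Taylor polynomial of degree $r-1$ at $y=0$. What remains is controlled by derivatives of $G_T$ of order at least $r$, at points within a bounded distance of $x$. Now $G_T(x)=T^{-p}G_1(x/T)$, and each derivative of $G_1$ is $O(e^{-|x|^2/6})$. Hence

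$$|\zeta_T(x)|\le C\,T^{-p-r}e^{-|x|^2/(8T^2)} .\tag{5.8}$$

*The case $\alpha<2r$.* Let $T=n^{1/(\alpha+2r)}$ and $f_1=f_0+a\zeta_T$, where $a=c_0T^{-\alpha}$. For small $c_0$, (5.7) shows that $f_1\in\mathcal S$. By (5.5) and (5.8),

$$\chi^2(f_1,f_0)\le Ca^2T^{\alpha-2r}=Cc_0^2/n .$$

The proportions differ by $a=c_0n^{-\alpha/(\alpha+2r)}$, as required.

*The case $\alpha=2r$.* Put $J=\lfloor\log_2n/(2\alpha)\rfloor$ and $a=c_0(nJ)^{-1/2}$. Let $f_1=f_0+a\sum_{l=1}^J\zeta_{2^l}$. The perturbations of the mixing densities have disjoint supports, and $a\le c_02^{-J\alpha}$. So $f_1\in\mathcal S$ for small $c_0$. Summing (5.8) over the dyadic scales gives

$$\sum_{l=1}^J|\zeta_{2^l}(x)|\le C(1+|x|)^{-p-r}\exp\{-|x|^2/(16\cdot4^J)\}.$$

Consequently,

$$\chi^2(f_1,f_0)\le Ca^2\int(1+|x|)^{-p}\exp\{-|x|^2/(8\cdot4^J)\}\,dx\le Ca^2J=Cc_0^2/n .$$

The proportions differ by $aJ\ge c(\log n/n)^{1/2}$.

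*(b)* If $r=0$, the bound follows from (a). If $r\ge1$, let $\lambda$ be the Cauchy mixing density, and define $f_0$ by

$$\lambda_j(\tau)=\frac1{2K}\big\{\lambda(\tau)+T^{-2}\lambda(\tau/T^2)\big\}.$$

Then $|\kappa_{j,T}|\le C\lambda_j$ and $f_0(x)\ge cT^{-p}(1+|x|/T)^{-p-1}$, uniformly in $T\ge1$. For a small constant $a>0$, both $f_0$ and $f_1=f_0+a\zeta_T$ are of the form (2.3) and satisfy (A2), with $\Lambda$ independent of $T$. By (5.8), $\chi^2(f_1,f_0)\le Ca^2T^{-2r}$. This is less than $1/(4n)$ for large $T$, while the proportions differ by $a$. ∎

## 6. Application to Special Problems.

### 6.1. *Computing the Mean Value Degree.*

**Proposition 10.** *Let $p\ge2$ and $\Sigma_k=\mathbf I$, and let the $m=|I_k|$ centres of this shape be distinct.*

*(a) We have $r_k\le m-1$. Moreover, $r_k=0$ if and only if $m=1$. For $m\ge2$, $r_k=1$ if and only if $\mu_k$ lies outside the affine hull of the other $m-1$ centres.*

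*(b) If the centres are collinear, then $r_k=m-1$.*

*(c) For Lebesgue-almost every choice of the centres, $r_k$ is the least $r$ with $\binom{p+r}{p}-\binom{p+r-2}{p}\ge m$. In the plane this is $\lfloor m/2\rfloor$.*

*(d) If $p=2$ and the other centres form a regular polygon centred at $\mu_k$, then $r_k=m-1$.*

*Proof.* (a) Choose orthonormal vectors $u,v$ such that $z(x)=u^Tx+iv^Tx$ takes distinct values at the centres. Then

$$h(x)=\operatorname{Re}\prod_{j\in I_k\setminus\{k\}}\frac{z(x)-z(\mu_j)}{z(\mu_k)-z(\mu_j)}$$

is harmonic and solves (2.2). The other assertions follow because, for affine $h$, (2.2) is ordinary interpolation.

(b) The restriction of a solution $h$ to the line is nonzero and has $m-1$ zeros.

(c) The stated difference of binomial coefficients is the dimension $N_r$ of the space of harmonic polynomials of degree at most $r$. For almost every choice of centres, evaluation on this space at any subset of the centres has maximal rank. If $N_r\ge m$, there is a harmonic interpolant. If $N_r\le m-1$, no nonzero harmonic polynomial of degree at most $r$ vanishes at the $m-1$ other centres. But for a solution $h$ of degree at most $r$, the last nonzero member of $h,\Delta h,\Delta^2h,\dots$ would be such a polynomial.

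(d) Put $\mu_k=0$. Averaging a solution over the rotations of the polygon gives an invariant solution. An invariant polynomial of degree less than $m-1$ is a polynomial in $|x|^2$. The conditions $\Delta^ih(0)=0$, $i\ge1$, then make it constant, which contradicts (2.2). ∎

### 6.2. *Clusters with Student Tails.*

Table 1 lists the minimax rates given by Theorems 3 and 4. The $t_2$ law used in the simulations of [2] lies exactly on the boundary for two clusters of the same shape. The degree $r_k$ is unchanged when the configuration of centres is dilated. Moving the clusters farther apart in this way therefore does not change the rates.

| Clusters having the shape of cluster $k$ | $r_k$ | $\alpha=1$ | $\alpha=2$ | $\alpha=4$ |
|---|---|---|---|---|
| Cluster $k$ alone | 0 | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Two clusters | 1 | $n^{-1/3}$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
| Three collinear clusters | 2 | $n^{-1/5}$ | $n^{-1/3}$ | $(\log n/n)^{1/2}$ |
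| Seven generic clusters, $p=2$ | 3 | $n^{-1/7}$ | $n^{-1/4}$ | $n^{-2/5}$ |
| Cluster $k$ at the centre of a regular hexagon, $p=2$ | 6 | $n^{-1/13}$ | $n^{-1/7}$ | $n^{-1/4}$ |

*Table 1. Minimax rate for $\pi_k$ with tail index $\alpha$.*

## 7. Conclusion.

When every cluster has its own unknown generator, the tail condition needed for its proportion is set by one integer, which depends only on the clusters of the same shape. If the shape is not shared, no tail condition is needed. If it is shared, the root-$n$ rate holds over our tail classes exactly when $\alpha>2r_k$. The loss below this threshold persists when the centres and shapes are known, so no improvement in their estimation can remove it.

The results are uniform over the generators but pointwise in $\theta$, and the dimension is fixed. We do not treat concentric clusters or adaptation to $\alpha$. The estimator is constructed to attain the rate, and we make no claim about its computational cost or its performance in small samples.
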